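# A Short Convergence Proof for Simulation-based Distributed Coordination Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang, Shin, and Yi proposed three distributed algorithms that maximize the coordination gain of a network by tuning an Ising model while its Glauber dynamics runs. Their main theorem asserts almost sure convergence to the optimum of an entropy-regularized problem. It assumes smooth strictly concave utilities, smooth strictly convex costs, and a clipping interval that contains the optimal parameters. We give a short, self-contained proof, in which one drift lemma derived from martingale convergence serves all three algorithms. No differential equation, Poisson equation, or dual problem is used. The step-sizes of the first algorithm may be any deterministic nonnegative sequence that is square-summable but not summable. For the third algorithm, the original statement omits a necessary condition on the smoothing parameter $\alpha$ and the efficiency parameter $\beta$. We show that it holds on all instances if and only if $\alpha\le 8\beta$.

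## 1 Introduction

Neighboring agents in a network often benefit from being active together, while each pays for its own activity. Two sensors, for instance, can exchange data only while both spend energy to stay awake. Jang, Shin, and Yi [1] model this trade-off by the problem

$$
\max_{\lambda}\ \sum_{(i,j)\in E}U_{ij}(\lambda_{ij})-\sum_{i\in V}C_i(\lambda_i), \tag{1}
$$

where $\lambda_i$ is the fraction of time that node $i$ is active, and $\lambda_{ij}$ is the fraction of time that both $i$ and $j$ are. Their algorithms ***Coord-dual***, ***Coord-steep***, and ***Coord-ind*** run a Markov chain on activation patterns and adjust its parameter from local observations. Theorem 1 of [1] asserts that all three converge to a near-optimal point.

The difficulty is that the parameter changes before the chain has mixed, so the observations are biased. The proof in [1] interpolates the iterates and invokes an averaging theorem for controlled Markov noise. It then studies the limiting ordinary differential equations (ODEs) through Lagrange duality. Two of the algorithms also require auxiliary sequences and Taylor expansions. We replace these steps by a direct argument. Our contributions are as follows.

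***C1.*** We prove one drift lemma, which says that the sampling error can be ignored in a contracting scalar recursion if the parameter stays in a box and its increments tend to zero. The proof looks back a fixed number of frames and uses the convergence of $L^2$-bounded martingales.

***C2.*** We derive the theorem of [1] from this lemma and two one-step inequalities, under the original assumptions and, for ***Coord-ind***, the condition $\alpha<8\beta$. The argument needs neither second derivatives of the utilities and costs nor monotone step-sizes. It also covers the functions $\log x$ and $1/(1-x)$ used in the experiments of [1].

***C3.*** We show that a condition on ***Coord-ind*** cannot be avoided. The statement in [1] has none, although its proof takes $\beta$ sufficiently large. The theorem remains true at $\alpha=8\beta$, and it has a counterexample on every graph whenever $\alpha>8\beta$.

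***Organization.*** Section 2 reviews earlier work and credits the ideas we borrow. Section 3 sets up the problem, Section 4 gives the algorithms and the theorems, and Section 5 concludes. Appendix A contains the complete proof of the main theorem, and Appendix B treats $\alpha\ge 8\beta$.

## 2 Related Work

The algorithms of [1] descend from adaptive CSMA for wireless scheduling [2, 3, 4]. The closest precursor of the main theorem is due to Liu et al. [2], who analyze a dual update by applying Borkar's averaging theorem [5]. The Gibbs form of the regularized optimum and the entropy bound on the optimality gap are standard in that literature, and we reprove them for completeness. We know of no earlier proof for the three algorithms other than that of [1].

Markov noise is also commonly handled through the Poisson equation [6]; see [7] for an accessible treatment and [8] for a recent drift analysis. That route sums by parts, which calls for control of the differences between successive step-sizes. We instead split the noise into finitely many martingale differences and a small remainder. This idea comes from McLeish's mixingales [9], which were applied to adaptive Monte Carlo in [10, 11]. A related lag argument appears in [12]. Adding the tail of a noise series to a potential is the perturbed Lyapunov function device of Kushner and Yin [13].

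Updates driven by a running average are familiar from Frank–Wolfe-type scheduling [14]. Benaïm and Raimond [15] study Markov chains controlled by their own empirical averages. Our inequality for such updates is a form of the "be the leader" argument [16], and the squared distance that we use for ***Coord-dual*** is the usual potential for projected gradient methods.

What we add is a combination of these ideas that yields a short proof. Its specific ingredient is a potential built from the *clipped* marginal utilities, which handles ***Coord-steep***, ***Coord-ind***, and the clipping together.

## 3 Model and Objective

### 3.1 System Model

***Network and configurations.*** Let $G=(V,E)$ be a finite simple graph with $V\neq\emptyset$, and let $N=V\cup E$. A configuration is a vector $\sigma\in\mathcal I=\{0,1\}^V$. Define $\phi(\sigma)\in\{0,1\}^N$ by $\phi_i(\sigma)=\sigma_i$ and $\phi_{ij}(\sigma)=\sigma_i\sigma_j$. The achievable rates form the convex hull $\Lambda$ of $\phi(\mathcal I)$.

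***Utilities and costs.*** To treat nodes and edges alike, put

$$
f_i=-C_i,\qquad f_{ij}=U_{ij},\qquad F(\lambda)=\sum_{n\in N}f_n(\lambda_n).
$$

We assume that each $f_n:[0,1]\to\mathbb R\cup\{-\infty\}$ is continuous, and that on $(0,1)$ it is finite, strictly concave, and continuously differentiable. At $0$ and $1$, $f_n'$ denotes its one-sided limit, which may be infinite. This includes the setting of [1], where $f_n$ is strictly concave and twice continuously differentiable on $[0,1]$.

### 3.2 Problem Description

Problem (1), called **CG-OPT**, is to maximize $F$ over $\Lambda$. Let $\lambda^\star$ be its solution. For $\beta>0$, the regularized problem **A-CG-OPT** is

$$
\max_{\mu}\ J(\mu):=F(\mathbb E_\mu\phi)+\frac1\beta H(\mu),\qquad H(\mu)=-\sum_{\sigma\in\mathcal I}\mu_\sigma\log\mu_\sigma, \tag{2}
$$

over probability distributions $\mu$ on $\mathcal I$. As in [1], we write a solution as a pair $(\mu,\lambda)$ with $\lambda=\mathbb E_\mu\phi$.

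## 4 Distributed Coordination: Algorithm and Analysis

### 4.1 Configuration Decision Mechanism

For $\theta\in\mathbb R^N$, let

$$
p_\theta(\sigma)\propto e^{\langle\theta,\phi(\sigma)\rangle},\qquad s(\theta)=\mathbb E_{p_\theta}\phi .
$$

In the mechanism **CDM**$(\theta)$, each node resamples its state at rate one from its conditional law under $p_\theta$. This is an irreducible continuous-time Markov chain on $\mathcal I$ with stationary law $p_\theta$. Its generator $Q_\theta$ is continuous in $\theta$.

### 4.2 Parameter Update Algorithms

Time is cut into frames of length $T>0$. In frame $t=0,1,\dots$, the configuration $\sigma(\tau)$ follows **CDM**$(\theta[t])$, continuing from where the previous frame ended. The instant and cumulative rates are

$$
\hat s[t]=\frac1T\int_{tT}^{(t+1)T}\phi(\sigma(\tau))\,d\tau,\qquad \bar s[t]=\frac1{t+1}\sum_{m=0}^t\hat s[m]. \tag{3}
$$

(The second sum is divided by $t$ in [1]. Appendix A.4 shows that this makes no difference.)

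Let $\Pi$ denote clipping to $[\theta^{\min},\theta^{\max}]$, and let $B=[\theta^{\min},\theta^{\max}]^N$. The initial values $\theta[0]$ and $\sigma(0)$ are arbitrary.

**(a) *Coord-dual*.** With deterministic step-sizes $a[t]\ge0$,

$$
\theta_n[t+1]=\Pi\Big(\theta_n[t]+a[t]\big(g_n(\theta_n[t])-\hat s_n[t]\big)\Big), \tag{4}
$$

where $g_n(x)=(f_n')^{-1}(x/\beta)$. Outside the range of $\beta f_n'$, we extend $g_n$ by the values $0$ and $1$ so that it is nonincreasing. Any other bounded nonincreasing extension would serve equally well.

**(b) *Coord-steep*** and **(c) *Coord-ind*.** Both have the form

$$
\theta_n[t+1]=\Pi\Big(\theta_n[t]+\gamma_n(\theta[t])\big(\beta f_n'(\bar s_n[t])-\theta_n[t]\big)\Big). \tag{5}
$$

Given $\alpha\in(0,1]$, the gain is $\gamma_n\equiv\alpha$ for ***Coord-steep***. For ***Coord-ind*** it is

$$
\gamma_n(\theta)=\frac\alpha\beta\,\frac{\partial s_n(\theta)}{\partial\theta_n}=\frac\alpha\beta\,s_n(\theta)\big(1-s_n(\theta)\big).
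$$

### 4.3 Convergence and Optimality Analysis

We keep the assumption of [1] on the clipping interval.

**(A1)** Every solution of $\theta=\beta\nabla F(s(\theta))$ lies in $B$.

**Theorem 1 (Convergence and optimality).** *Assume* **(A1)**. *For Coord-dual, assume*

$$
\sum_t a[t]=\infty,\qquad \sum_t a[t]^2<\infty, \tag{6}
$$

*and for Coord-ind, assume $\alpha<8\beta$.*

*(i) Convergence.* **A-CG-OPT** *has a unique solution, which has the form $(p_{\theta^\circ},\lambda^\circ)$. Under each of the three algorithms and from any initial condition,*

$$
\theta[t]\to\theta^\circ\quad\text{and}\quad\bar s[t]\to\lambda^\circ\qquad\text{almost surely.}
$$

*(ii) Optimality. The limit satisfies*

$$
F(\lambda^\circ)\ \ge\ F(\lambda^\star)-\frac{\log|\mathcal I|}{\beta}.
$$

The proof is in Appendix A, and its idea is as follows. The map $s$ is increasing, while $g$ and $\nabla F$ are decreasing. For ***Coord-dual***, the monotonicity of $s$ makes a potential contract, and the term coming from $g$ has a favorable sign. For the other two algorithms the roles are exchanged: $\nabla F$ gives the contraction, and the term coming from $s$ has a favorable sign. In both cases the same sampling error remains, and the drift lemma removes it.

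The next theorem settles the remaining parameter values for ***Coord-ind***. It is not used in the proof of Theorem 1.

**Theorem 2 (Threshold for *Coord-ind*).**

*(i) Under* **(A1)**, *the conclusions of Theorem 1 also hold for Coord-ind when $\alpha=8\beta$.*

*(ii) Let $\alpha>8\beta$. On every graph there are smooth increasing utilities and costs, respectively strictly concave and strictly convex, a box $B$ satisfying* **(A1)**, *and an initial parameter, for which $\theta[t]$ fails to converge on every sample path.*

## 5 Conclusion and Discussion

### 5.1 Summary

Under **(A1)**, the convergence theorem of [1] follows from one drift lemma and two monotonicity inequalities. It holds as originally stated for ***Coord-dual*** and ***Coord-steep***. For ***Coord-ind***, it holds on all instances exactly when $\alpha\le8\beta$.

### 5.2 Limitation and Future Work

Our proof uses compactness and gives no convergence rate. A useful rate would have to account for the mixing time of **CDM**, which can be exponential in $|V|$. Theorem 2(ii) is a worst-case statement, and particular instances may converge when $\alpha>8\beta$.

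## Appendix A. Proof of Theorem 1

### A.1 Preliminary

The first lemma collects two standard facts about Gibbs distributions.

**Lemma A.1.** *(i) Problem (2) has a unique solution. It has the form $(p_{\theta^\circ},\lambda^\circ)$, with $\lambda^\circ=s(\theta^\circ)\in(0,1)^N$ and $\theta^\circ=\beta\nabla F(\lambda^\circ)$. In particular, $\theta^\circ\in B$ under* **(A1)**.

*(ii) There is $c>0$ such that*

$$
\langle\theta-\theta',\,s(\theta)-s(\theta')\rangle\ge c\|\theta-\theta'\|^2\qquad\text{for all }\theta,\theta'\in B. \tag{7}
$$

*Proof.* (i) The function $J$ is upper semicontinuous, finite at the uniform distribution, and strictly concave where finite. So it has a unique maximizer $\mu^\circ$.

Suppose that $\mu^\circ_\sigma=0$ for some $\sigma$, and mix $\mu^\circ$ with the uniform distribution with weight $\varepsilon$. The entropy term of $\sigma$ gains an amount of order $\varepsilon\log(1/\varepsilon)$, while by concavity the other terms of $J$ lose at most $O(\varepsilon)$. This contradicts optimality. Hence $\mu^\circ$ has full support, and $\lambda^\circ:=\mathbb E_{\mu^\circ}\phi\in(0,1)^N$. The first-order condition now reads

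$$
\log\mu^\circ_\sigma=\langle\beta\nabla F(\lambda^\circ),\phi(\sigma)\rangle+\text{const},
$$

which is the claim.

(ii) The Jacobian of $s$ is the covariance matrix of $\phi$ under $p_\theta$. It is positive definite, because $p_\theta$ has full support and the functions $1,\sigma_i,\sigma_i\sigma_j$ are linearly independent. Let $c$ be the minimum of its least eigenvalue over the compact set $B$, and integrate along the segment from $\theta'$ to $\theta$. ∎

The second lemma contains all the probability in the proof. From now on $t\ge1$, so that $\theta[t]\in B$. We write $o(1)$ for a sequence that tends to zero almost surely.

**Lemma A.2 (Drift lemma).** *Suppose that $\theta[t+1]-\theta[t]\to0$ almost surely. Let $w:B\to\mathbb R^N$ be continuous, and put*

$$
\xi_t=\big\langle w(\theta[t]),\ \hat s[t]-s(\theta[t])\big\rangle .
$$

*Let $\kappa>0$, and let $b_t\ge0$ be deterministic with $\sum b_t=\infty$ and $\sum b_t^2<\infty$. If real random variables $L_t$ satisfy*

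$$
L_{t+1}\le(1-\kappa b_t)L_t+b_t\big(\xi_t+o(1)\big), \tag{8}
$$

*then $\limsup_t L_t\le0$ almost surely.*

*Proof.* Let $X_t=\sigma(tT)$, let $\mathcal F_t$ be the history up to time $tT$, and let $P_\theta=e^{TQ_\theta}$. Define continuous functions on $B\times\mathcal I$ by

$$
\psi_0(\theta,\sigma)=\Big\langle w(\theta),\ \frac1T\int_0^T(e^{\tau Q_\theta}\phi)(\sigma)\,d\tau-s(\theta)\Big\rangle,
\qquad \psi_j(\theta,\cdot)=P_\theta^{\,j}\psi_0(\theta,\cdot).
$$

Thus $\psi_j$ is the expected error $j$ frames ahead when the parameter is frozen.

By irreducibility and compactness, all entries of $P_\theta$ are at least some $\delta>0$ on $B$. So $P_\theta$ shrinks the oscillation $\max-\min$ of any function by a factor $1-\delta$. Since $\psi_k(\theta,\cdot)$ has mean zero under $p_\theta$, it follows that

$$
\varepsilon_k:=\max_{B\times\mathcal I}|\psi_k|\longrightarrow0\qquad(k\to\infty).
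$$

By the Markov property, the bounded $\mathcal F_{t+1}$-measurable variables

$$
M^0_t=\xi_t-\psi_0(\theta[t],X_t),\qquad
M^j_t=\psi_{j-1}(\theta[t],X_{t+1})-\psi_j(\theta[t],X_t)\quad(j\ge1)
$$

have mean zero given $\mathcal F_t$. Uniform continuity and $\theta[t+1]-\theta[t]\to0$ give

$$
\psi_{j-1}(\theta[t+1],X_{t+1})=\psi_j(\theta[t],X_t)+M^j_t+o(1).
$$

Fix $k$. Applying this identity $k$ times, we obtain for $t>k$

$$
\xi_t=D_t+\psi_k(\theta[t-k],X_{t-k})+o(1),\qquad D_t:=\sum_{j=0}^kM^j_{t-j}. \tag{9}
$$

For each $j$, the partial sums of $\sum_t b_tM^j_{t-j}$ form a martingale that is bounded in $L^2$, so they converge almost surely. Hence $R_t:=\sum_{m\ge t}b_mD_m$ is well defined and tends to zero. Put $Z_t=L_t+R_t$. Since $R_{t+1}=R_t-b_tD_t$, (8) and (9) give

$$
Z_{t+1}\le(1-\kappa b_t)Z_t+b_t\big(\varepsilon_k+\kappa R_t+o(1)\big).
$$

For any $\eta>\varepsilon_k/\kappa$ and all large $t$, we therefore have $\kappa b_t<1$ and

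$$
Z_{t+1}-\eta\le(1-\kappa b_t)(Z_t-\eta).
$$

As $\sum b_t=\infty$, the product of these factors tends to zero. Thus $\limsup L_t=\limsup Z_t\le\varepsilon_k/\kappa$ almost surely. Let $k\to\infty$. ∎

### A.2 Proof of Theorem 1 (i): Convergence

***Step 1: the parameters converge.*** In this step we take $w(\theta)=\theta^\circ-\theta$, so that

$$
\xi_t=\big\langle\theta^\circ-\theta[t],\ \hat s[t]-s(\theta[t])\big\rangle .
$$

**(a) *Coord-dual*.** The increments of $\theta[t]$ are $O(a[t])$, so they tend to zero. Let $L_t=\frac12\|\theta[t]-\theta^\circ\|^2$. Clipping does not increase the distance to $\theta^\circ\in B$, so (4) gives

$$
L_{t+1}\le L_t+a[t]\big\langle\theta[t]-\theta^\circ,\ g(\theta[t])-\hat s[t]\big\rangle+O(a[t]^2).
$$

The inner product equals

$$
\big\langle\theta[t]-\theta^\circ,\ g(\theta[t])-\lambda^\circ\big\rangle-\big\langle\theta[t]-\theta^\circ,\ s(\theta[t])-\lambda^\circ\big\rangle+\xi_t .
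$$

The first bracket is nonpositive, because each $g_n$ is nonincreasing and $g(\theta^\circ)=\lambda^\circ$. The second is at least $2cL_t$ by (7). So (8) holds with $b_t=a[t]$ and $\kappa=2c$, and Lemma A.2 gives $\theta[t]\to\theta^\circ$.

**(b), (c) *Coord-steep* and *Coord-ind*.** Let $h_n(x)=\Pi(\beta f_n'(x))$. This function is continuous and nonincreasing on $[0,1]$, and $h(\lambda^\circ)=\theta^\circ$. We first show that $\theta[t]$ follows $y[t]:=h(\bar s[t])$. Note that $y[t+1]-y[t]\to0$, since $\bar s[t+1]-\bar s[t]\to0$ and $h$ is uniformly continuous.

For any positive gain, (5) implies

$$
|\theta_n[t+1]-y_n[t]|\le|1-\gamma_n(\theta[t])|\cdot|\theta_n[t]-y_n[t]|. \tag{10}
$$

To see this, let $q=\beta f_n'(\bar s_n[t])$ be the target in (5). If $q\in[\theta^{\min},\theta^{\max}]$, then $y_n[t]=q$, and (10) holds because $\Pi$ is nonexpansive. If $q>\theta^{\max}$, then $y_n[t]=\theta^{\max}$. Raising the target from $\theta^{\max}$ to $q$ can only move the clipped update closer to $\theta^{\max}$, so (10) follows from the first case. The case $q<\theta^{\min}$ is symmetric.

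For ***Coord-steep***, $\gamma_n=\alpha\in(0,1]$. For ***Coord-ind***, $\gamma_n$ is continuous and $0<\gamma_n\le\alpha/(4\beta)<2$. In both cases $|1-\gamma_n|\le\rho$ on $B$ for some $\rho<1$. By (10),

$$
\|\theta[t+1]-y[t+1]\|\le\rho\|\theta[t]-y[t]\|+o(1),
$$

and hence

$$
\theta[t]-h(\bar s[t])\to0. \tag{11}
$$

In particular $\theta[t+1]-\theta[t]\to0$. The update rule will not be used again.

Now define, on $[0,1]^N$,

$$
W(x)=\sum_{n\in N}\int_{\lambda_n^\circ}^{x_n}\big(\theta_n^\circ-h_n(u)\big)\,du .
$$

This function is convex, with $\nabla W=\theta^\circ-h$ and $W(\lambda^\circ)=0$. Each integrand is continuous and keeps one sign on its interval of integration, and each integral is nonnegative. So $W\ge0$, and $W(x)=0$ implies $h(x)=\theta^\circ$.

Put $b_t=1/(t+1)$, $L_t=W(\bar s[t-1])$, and $v=\nabla W(\bar s[t])$. Convexity gives the two bounds

$$
L_{t+1}\le L_t+\langle v,\bar s[t]-\bar s[t-1]\rangle,\qquad
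L_{t+1}\le\langle v,\bar s[t]-\lambda^\circ\rangle .
$$

Average them with weights $1-b_t$ and $b_t$. Since $\bar s[t]=(1-b_t)\bar s[t-1]+b_t\hat s[t]$, we get

$$
L_{t+1}\le(1-b_t)L_t+b_t\langle v,\hat s[t]-\lambda^\circ\rangle .
$$

By (11), $v=\theta^\circ-\theta[t]+o(1)$. Using (7),

$$
\langle v,\hat s[t]-\lambda^\circ\rangle
=\xi_t-\big\langle\theta[t]-\theta^\circ,\ s(\theta[t])-\lambda^\circ\big\rangle+o(1)\le\xi_t+o(1).
$$

So (8) holds with $\kappa=1$, and Lemma A.2 gives $W(\bar s[t])\to0$. Every limit point $x$ of $\bar s[t]$ therefore has $h(x)=\theta^\circ$. By compactness $h(\bar s[t])\to\theta^\circ$, and (11) gives $\theta[t]\to\theta^\circ$.

***Step 2: the rates converge.*** Under each algorithm we now have $s(\theta[t])\to\lambda^\circ$. Fix $n\in N$ and a sign, and put $L_t=\pm(\bar s_n[t-1]-\lambda_n^\circ)$ and $b_t=1/(t+1)$. Then

$$
L_{t+1}=(1-b_t)L_t+b_t\Big(\pm\big(\hat s_n[t]-s_n(\theta[t])\big)+o(1)\Big).
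$$

Apply Lemma A.2 with $w$ equal to $\pm$ the $n$-th unit vector. The two signs together give $\bar s_n[t]\to\lambda_n^\circ$. ∎

### A.3 Proof of Theorem 1 (ii): Optimality

Choose $\mu^\star$ with $\mathbb E_{\mu^\star}\phi=\lambda^\star$. Since $0\le H\le\log|\mathcal I|$,

$$
F(\lambda^\star)\le J(\mu^\star)\le J(p_{\theta^\circ})\le F(\lambda^\circ)+\frac{\log|\mathcal I|}{\beta}.\qquad∎
$$

### A.4 Remarks on Variants

The update (5) entered the proof only through (11). The derivation of (11) needs only that the gains eventually stay in a compact subinterval of $(0,2)$. This has three consequences.

1. The condition $\alpha<8\beta$ can be replaced by $\max_n\max_B\gamma_n<2$. The proof in [1] takes $\beta$ large enough to make the gains less than $1$.

2. In (5), $\bar s[t]$ can be replaced by any observed $[0,1]^N$-valued sequence that differs from it by $o(1)$. The same derivation and the uniform continuity of $h$ still give (11). This covers the normalization $1/t$ of [1], truncated at $1$.

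3. For $\alpha<8\beta$, ***Coord-ind*** may use the locally measured gain $(\alpha/\beta)\bar s_n[t](1-\bar s_n[t])$. Indeed, $\mathbb E[\hat s_n[t]\mid\mathcal F_t]$ is a continuous function of $(\theta[t],X_t)$ with values in $(0,1)$, so it stays in a compact subinterval of $(0,1)$. By the strong law for bounded martingale differences, $\bar s_n[t]$ is almost surely eventually bounded away from $0$ and $1$. Earlier updates, including any undefined product $0\cdot\infty$, may be assigned arbitrary fixed values in $B$.

## Appendix B. Proof of Theorem 2

***(i) The case $\alpha=8\beta$.*** It suffices to prove (11), which we do on each sample path. Here $0<\gamma_n\le2$, with $\gamma_n(\theta)=2$ only if $s_n(\theta)=1/2$.

Let $\ell=\limsup\|\theta[t]-y[t]\|$. By compactness and $y[t+1]-y[t]\to0$, there are times $t_j\to\infty$ such that

$$
\theta[t_j+r]\to z^r,\qquad y[t_j+r]\to y\qquad(r=0,1,2),\qquad \|z^2-y\|=\ell .
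$$

Passing to the limit in (10) gives

$$
|z_n^{r+1}-y_n|\le|1-\gamma_n(z^r)|\cdot|z_n^r-y_n|\qquad(r=0,1).
$$

The factors are at most $1$, and $\|z^0-y\|\le\ell$. So $|z_n^r-y_n|$ does not depend on $r$. For each $n$, then, either $z_n^0=z_n^1=y_n$, or $\gamma_n(z^0)=\gamma_n(z^1)=2$ and $s_n(z^0)=s_n(z^1)=1/2$. Hence $\langle z^1-z^0,s(z^1)-s(z^0)\rangle=0$, and (7) gives $z^1=z^0$.

Suppose that $z_n^0<y_n$ for some $n$. For large $j$, we have $\theta^{\min}\le\theta_n[t_j]<y_n[t_j]$ and $\gamma_n(\theta[t_j])\ge1$. The unclipped target is then at least $y_n[t_j]$, so (5) gives $\theta_n[t_j+1]\ge y_n[t_j]$. Thus $z_n^1\ge y_n>z_n^0$, a contradiction. The case $z_n^0>y_n$ is symmetric. Therefore $z^0=y$ and $\ell=0$.

***(ii) The case $\alpha>8\beta$.*** Every node $i$ has $s_i(0)=1/2$, so $\gamma_i(0)=\alpha/(4\beta)>2$. Choose $d>0$ and $\Gamma>2$ such that $\gamma_i\ge\Gamma$ on $B=[-d,d]^N$ for all $i\in V$. Put $\eta=d(1-2/\Gamma)$, and take

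$$
C_i(x)=\frac{\eta}{2\beta}x^2,\qquad U_{ij}(x)=\frac\eta\beta\log(1+x).
$$

Then $|\beta f_n'|\le\eta<d$ on $[0,1]$, so **(A1)** holds.

If $\theta_i[t]=d$, the argument of $\Pi$ in (5) is at most $d-\Gamma(d-\eta)=-d$, so $\theta_i[t+1]=-d$. Likewise, $\theta_i[t]=-d$ gives $\theta_i[t+1]=d$. Starting from $\theta[0]=(d,\dots,d)$, we obtain $\theta_i[t]=(-1)^td$ for every node, whatever the chain does. ∎
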